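# Which Examples of a Lexicographically Ordered Complete Sample Can Still Matter?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner that reads the lexicographically ordered presentation of a language with at most $n$ states over $p\ge2$ letters may need about $p^{2n}$ examples. We show that after $N$ examples only $O(n^2p^{2n}/N)$ of all the remaining ones can ever change its hypothesis, and that the current hypothesis yields a list of this size which contains them. We determine the worst-case number of such examples up to a constant factor once all strings of length at most $n-2$ have been read. It follows that every $n$-state DFA can be identified from $O(np^n)$ labels requested in two batches, and from an optimal $\Theta(p^n)$ labels requested in three. Three batches are necessary for optimality: two lose a power of $n$, and one loses an exponential factor.

## 1 Introduction.

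Sempere and García [12], following Porat and Feldman [11], identify the regular languages from their ordered complete presentations. Their algorithm keeps one DFA, never larger than the target, and acts only when an example contradicts it. For a target with $n$ states this can still happen at length about $2n$, so exponentially many examples are read to no effect. We ask whether these examples can be recognized in advance. Given the current hypothesis and the bound $n$, which future examples could cause a change, either the next one or any later one?

For the next change alone, the answer comes from conformance testing. Vasilevskii [15] and Chow [6] test a minimal hypothesis with $k$ states using $O(k^2p^{n-k+1})$ strings; see [14] for recent work. Such a test detects an error, but a new test is needed after each correction. Alternating these tests with Angluin's algorithm [2], as in [10], identifies the target from $O(p^n)$ labels. This is optimal [1, 9], but the number of rounds grows with $n$. At the other extreme, the complete sample up to length $2n-2$ identifies the target in one round with $\Theta(p^{2n})$ labels [9, 13]. We know of no better published bound for a constant number of rounds. The work on smallest counterexamples [4, 8] and on parallel learning [3] assumes a teacher who finds the errors, and so does not count these labels.

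We prove that, after all strings of length at most $m$ have been read, at most

$$8d(d+1)p^{d},\qquad d=2n-m,$$

examples can still matter. This is tight up to a constant factor for $m\ge n-2$ and $d\ge11$. The reason is that every such example consists of a known prefix, a known suffix, and a middle part which either is short or contains a long repeated factor.

Let $Q_r(n)$ be the number of labels needed to identify every $n$-state language when they are requested in $r$ batches. We obtain the following bounds.

| Batches | Lower bound | Upper bound |
|---|---|---|
| one | $\Omega(\nu^n)$ | $O(p^{2n})$ [9] |
| two | $\Omega(n^{\gamma}p^n)$ | $O(np^n)$ |
| two, the first being an ordered complete sample | $\Omega(np^n)$ | $O(np^n)$ |
| three or more | $\Omega(p^n)$ [1, 9] | $O(p^n)$ |

Here

$$\nu=\max\{2^{1/48}p,\ p(p-1)/2\},\qquad \gamma=2-2/\log_p\nu .$$

Thus $\nu>p$ and $\gamma>0$ for every $p\geq 2$, and $\gamma\to1$ as $p\to\infty$. The gaps in the first two rows remain open.

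Part 2 fixes the notation. Part 3 gives an algorithm that skips examples and proves it correct. Part 4 counts the labels it needs and proves the lower bounds.

## 2 Basic concepts and notation.

The alphabet $\Sigma$ has $p\ge2$ letters, and asymptotic constants depend only on $p$. The empty string is $\lambda$. Strings are ordered first by length and then alphabetically, so $u<v$ implies $yuz<yvz$. We write $L(w)$ for the label of $w$ in $L$, and $\mathcal R_n$ for the class of languages accepted by complete DFAs with at most $n$ states.

**Definition 1.** The sample $M_x$ of $L$ consists of all strings $w\le x$ with their labels. Its *depth* is the largest $m$ such that it contains every string of length at most $m$.

**Definition 2.** A string $w$ is *critical* for $M_x$ if two languages of $\mathcal R_n$ consistent with $M_x$ agree on all strings before $w$ and differ on $w$.

**Definition 3.** The *separator* $\mathrm{sep}(u,v)$ is the least $z$ with $L(uz)\ne L(vz)$. If there is none, we write $u\equiv_L v$. The set of all separators is $Z_L$. The set of least strings of the classes of $\equiv_L$ is $P_L$.

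The members of $P_L$ are the shortest prefixes of the states of the canonical acceptor $A(L)$. They form a prefix-closed set.

**Definition 4.** For $u\in P_L\setminus\{\lambda\}$, let $\tau(u)=\max_{v<u}\mathrm{sep}(u,v)$. The *birth string* of $u$ is $b(u)=u\,\tau(u)$. A string $u\in P_L$ is *visible* in $M_x$ if $u=\lambda$ or $b(u)\le x$. We put

$$S=\{u : u\text{ is visible}\},\qquad E=\{\lambda\}\cup\{\tau(u):u\in S\setminus\{\lambda\}\},\qquad k=|S|.$$

A string is visible exactly when it is distinguishable under $M_x$, in the sense of [12], from every smaller string. The separators involved can then be read from the sample. Hence $S$ and $E$ depend only on $M_x$. Clearly $|E|\le k$. The same representatives are used for cover automata [5].

**Definition 5.** An *$r$-batch learner* is a deterministic procedure which knows $n$, requests the labels of $r$ sets of strings, and outputs the target $L\in\mathcal R_n$. Each set may depend on the answers to the earlier ones. $Q_r(n)$ is the least worst-case total number of labels requested by such a learner.

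## 3 Algorithm and properties.

Figure 1 shows the algorithm. It reads the presentation up to $x$, and afterwards only the strings of a list computed at that moment.

```
Input:  A bound n, a string x, and access to the labels of L in R_n.
Output: The canonical acceptor A(L).
Method:
    request the labels of M_x, and let m be its depth;
    A := the hypothesis of [12] after M_x;
    (S,E) := visible(A,x);
    W := shortlist(S,E,m,n);
    request the labels of W;
    for each w in W with w > x, in increasing order, do
        A := update(A,w,L(w));
    output A.
```

*Figure 1: Identification from an ordered sample and one further batch.*

**update$(A,w,L(w))$.** This is one step of the algorithm of [12]. It uses only its arguments, and it returns $A$ if $A$ classifies $w$ correctly. We use Theorems 1–3 of [12]: on the ordered presentation of a regular language $L$, each hypothesis is consistent with the examples read, no hypothesis has more states than $A(L)$, and the hypotheses converge to $A(L)$.

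**visible$(A,x)$.** This computes $S$ and $E$ by applying Definition 4 to the language of $A$, which is consistent with $M_x$.

**shortlist$(S,E,m,n)$.** This returns the set $W(M_x)$ of all strings

$$s\,\alpha\,\rho\,\mu\,\rho\,\beta\,e\qquad(s\in S,\ e\in E,\ \alpha,\rho,\mu,\beta\in\Sigma^*)$$

such that $t=|\alpha\rho\beta|$ satisfies

$$t\le n-k+1, \tag{1}$$

$$|\mu|\le 2(n-k-t)+3, \tag{2}$$

$$|s|+t+|e|>m. \tag{3}$$

Note that the factor $\rho$ occurs twice.

We show that this list contains every critical string. The first lemma says that birth strings are monotone in two ways: along shortest prefixes and along separators.

**Lemma 1.** *Let $a\in\Sigma$.*

*(a) If $u\neq\lambda$ and $ua\in P_L$, then $b(u)\le b(ua)$.*

*(b) If $\mathrm{sep}(u,v)=z$, then some $q\in P_L\setminus\{\lambda\}$ with $q\le\max(u,v)$ has $\tau(q)=z$.*

*For $z\in Z_L$, let $q(z)$ be the least $q$ with $\tau(q)=z$.*

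*(c) If $az\in Z_L$, then $z\in Z_L$ and $b(q(z))\le b(q(az))$.*

**Proof**

(a) If $v<u$, then $va<ua$, and $a\,\mathrm{sep}(ua,va)$ distinguishes $u$ from $v$. Hence $\tau(u)\le a\,\tau(ua)$.

(b) Let $K$ be the set of strings $y$ such that $L(yz')=L(uz')$ for all $z'<z$. The value of $L(yz)$ divides $K$ into two parts, one containing $u$ and the other $v$. Let $r<q$ be their least members, so that $q\le\max(u,v)$. A string $y<q$ either lies outside $K$, and then $\mathrm{sep}(q,y)<z$, or lies in the part of $r$, and then $\mathrm{sep}(q,y)=z$. Thus $q\in P_L$ and $\tau(q)=z$.

(c) Let $q=q(az)$, and take $r<q$ with $\mathrm{sep}(q,r)=az$. Then $\mathrm{sep}(qa,ra)=z$. By (b), $q(z)\le qa$, and so $b(q(z))\le qaz=b(q)$. ∎

In particular, $S$ is prefix-closed and $E$ is suffix-closed. Their members therefore have length at most $k-1$.

The next lemma is an ordered form of the classical decomposition of a test into an access string, a letter and a separator [13].

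**Lemma 2.** *Let $w\ne\lambda$ be the least string on which $L$ and $L'$ differ. After exchanging the languages if necessary, $w=uaz$ with $u\in P_L$, $a\in\Sigma$ and $z\in Z_L$.*

**Proof**

Suppose first that $w\in P_L\cup P_{L'}$, say $w\in P_L$. Then $Z_L$ is nonempty, so it contains $\lambda$ by Lemma 1(c), and we take $z=\lambda$.

Otherwise let $ua$ be the shortest prefix of $w$ outside $P_L\cup P_{L'}$, and write $w=uaz$. We may assume $u\in P_L$. There are $v,v'<ua$ with $v\equiv_L ua$ and $v'\equiv_{L'}ua$. For $y\le z$ we have $v'y<w$, and therefore

$$L(vy)=L(uay),\qquad L(v'y)=L'(v'y)=L'(uay).$$

These two labels agree for $y<z$ and differ for $y=z$. So $z=\mathrm{sep}(v,v')$ in $L$. ∎

**Lemma 3.** *Let two languages of $\mathcal R_n$ consistent with $M_x$ differ first on $w$. Then $w$ has a factorization $s\alpha\rho\mu\rho\beta e$, with $s\in S$ and $e\in E$, which satisfies (1)–(3). Moreover, either $\rho=\mu=\lambda$, or at least $k+t-1$ strings are visible in their common sample of the strings before $w$.*

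**Proof**

We have $w>x$, so $|w|>m$. Write $w=uaz$ as in Lemma 2. Let $s$ be the longest prefix of $u$ in $S$, and $e$ the longest suffix of $z$ in $E$. Put

$$U=\{\text{prefixes of }u\text{ longer than }s\},\qquad V=\{q(v): v\text{ is a suffix of }z\text{ longer than }e\}.$$

Both sets consist of invisible members of $P_L$. Thus

$$|U|=|u|-|s|,\qquad |V|=|z|-|e|,\qquad |U\cup V|\le n-k .$$

*Case 1: $U\cap V=\emptyset$.* Write $w=s\alpha e$ and take $\rho=\mu=\beta=\lambda$. Then $t=|U|+|V|+1$, and (1)–(3) hold.

*Case 2: $U\cap V\neq\emptyset$.* Let $y$ be the least birth string of a member of $U\cap V$. Among the members of $U\cap V$ with birth string $y$, let $u_1$ be the shortest and $u_2$ the longest. Write

$$u_1=s\alpha,\qquad u_2=s\alpha\rho,\qquad \tau(u_2)=\beta e,$$

where $\alpha$ and $\beta$ are nonempty. Since $u_1\tau(u_1)=u_2\tau(u_2)=y$, we get

$$\tau(u_1)=\rho\beta e,\qquad y=s\alpha\rho\beta e.$$

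Now $u_2$ is a prefix of $u$, and $\tau(u_1)$ is a suffix of $z$. Write $u=u_2u'$ and $z=z'\tau(u_1)$, and put $\mu=u'az'$. Then $w=s\alpha\rho\mu\rho\beta e$. Since $u_1$ is invisible, $y>x$, which gives (3).

Let $U_0$ consist of the $|\alpha|-1$ members of $U$ shorter than $u_1$. Let $V_0$ consist of the $|\beta|-1$ members $q(v)$ of $V$ with $v$ shorter than $\beta e$. By Lemma 1(a) and (c), and since $u_2=q(\beta e)$, all these strings have birth strings at most $y$. Any of them lying in $U\cap V$ would therefore have birth string exactly $y$. For a member of $U_0$ this contradicts the choice of $u_1$. A member of $V_0$ with birth string $y$ would be longer than $u_2$, contradicting the choice of $u_2$. So $U_0\cap V=V_0\cap U=\emptyset$, and

$$t-1+|u'|=|U|+|V_0|\le n-k,\qquad t-1+|z'|=|V|+|U_0|\le n-k .$$

Either inequality gives (1), and their sum gives (2).

Finally, take the $|\alpha\rho|$ members of $U$ that are prefixes of $u_2$, together with the members of $V_0$. These are $t-1$ distinct strings outside $S$, with birth strings at most $y<w$. This proves the last assertion. ∎

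**Theorem 1.** *A string $w>x$ is critical for $M_x$ if and only if the algorithm of [12] changes its hypothesis at $w$ for some target in $\mathcal R_n$ consistent with $M_x$. Every critical string lies in $W(M_x)$, and the algorithm of Figure 1 outputs $A(L)$ for every $L\in\mathcal R_n$.*

**Proof**

If two targets differ first on $w$, they produce the same hypothesis before $w$, and it is wrong on $w$ for one of them. Conversely, a hypothesis that is changed at $w$ has at most $n$ states and agrees with the target before $w$, so $w$ is critical.

The inclusion in $W(M_x)$ is Lemma 3. Hence every step omitted in Figure 1 would have left the hypothesis unchanged, and the output is the limit of the full run. ∎

## 4 Complexity.

### 4.1 Upper bounds.

**Theorem 2.** *Let $M_x$ have depth $m$, and put $d=2n-m$. If $d\le0$, then $W(M_x)$ is empty. Otherwise*

$$|W(M_x)|\le 8d(d+1)p^d .$$

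**Proof**

We count factorizations. By (1) and (3), each of them satisfies

$$m+3-2k\le t\le n-k+1.$$

So $k\ge m-n+2$, and $t\le d-1$. This proves the first assertion.

Fix $s$, $e$ and $t$. There are $p^t$ strings $\alpha\rho\beta$, and each has $(t+1)(t+2)/2\le d(d+1)/2$ divisions into three factors. By (2), there are at most $2p^{2(n-k-t)+3}$ strings $\mu$. This gives at most $d(d+1)p^{2(n-k)+3-t}$ factorizations. Summing over $t\ge m+1-|s|-|e|$, and then over $s$ and $e$, we obtain

$$|W(M_x)|\le 2d(d+1)\,p^{\,d-2k+2}\sum_{s\in S}p^{|s|}\sum_{e\in E}p^{|e|}.$$

In a prefix-closed or suffix-closed set, the $i$-th shortest member has length at most $i-1$. So each of the two sums is at most $1+p+\dots+p^{k-1}\le2p^{k-1}$. ∎

A sample of $N$ examples and depth $m$ has $N<2p^{m+1}$. It therefore has $O(n^2p^{2n}/N)$ critical strings.

For $|x|\le 2n$, the work per example and per factorization is polynomial in $n$. Separators in a DFA are found by breadth-first search on pairs of states. The only costly operation in *update* is to decide whether two strings $v<u$ are distinguishable under $M_w$. If $H$ is the language of the previous hypothesis, this holds exactly when $u\,\mathrm{sep}_H(u,v)<w$, or when $w=uz$ and $H(vz)\ne L(w)$.

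**Theorem 3.** *$Q_2(n)=O(np^n)$, and $Q_r(n)=\Theta(p^n)$ for all $r\ge3$.*

**Proof**

*Two batches.* Run Figure 1 with $x$ the last string of length $m=n+\lceil\log_pn\rceil$. Both $|M_x|$ and the bound of Theorem 2 are $O(np^n)$.

*Three batches.* The first batch is the sample $M_x$ of all strings of length at most $n$. It determines $S$, $E$ and $k$. The second is an enlarged test of Vasilevskii and Chow,

$$T=S\,\Sigma^{\le n-k+1+\lfloor k/2\rfloor}\,E,\qquad |T|\le 2k^2p^{\,n+1-k/2}=O(p^n).$$

Suppose that several languages of $\mathcal R_n$ fit all the answers, and let $w$ be the least string on which two of them differ. The answers determine the sample $M'$ of all strings before $w$. The third batch is $W(M')$, which identifies the target by Theorem 1. We bound its size in two ways.

Factor $w$ by Lemma 3, applied to $M_x$ and these two languages. Since $w\notin T$,

$$|\alpha\rho\mu\rho\beta|\ge n-k+2+\lfloor k/2\rfloor. \tag{4}$$

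By (1) and (3), $|s|+|e|\ge k$. So $|w|\ge n+2+\lfloor k/2\rfloor$, and $M'$ has depth at least $n+k/2$. Theorem 2 gives $|W(M')|=O(n^2p^{n-k/2})$.

By (1) and (4), $\rho$ and $\mu$ are not both empty. By (3), $t\ge n+3-2k$. Lemma 3 then shows that $M'$ has $k'\ge n+2-k$ visible strings. Let $S'$ and $E'$ be its sets from Definition 4. By (2),

$$W(M')\subseteq S'\,\Sigma^{\le2(n-k')+3}\,E',$$

so $|W(M')|=O(n^2p^{2k})$.

Since $\min(n-k/2,\,2k)\le4n/5$, the third batch has size $O(n^2p^{4n/5})=O(p^n)$.

*Lower bound.* We recall Moore's argument [9]. The class $\mathcal R_n$ contains the empty language and every language $\{y\}$ with $|y|=n-2$. On the empty target, a learner must request all these $p^{n-2}$ strings. ∎

### 4.2 Lower bounds.

We place a combination lock [9] at the end of a corridor that must be crossed in both directions. Using the same states on the way out and on the way back is an idea from automatic complexity [7]. All transitions not mentioned lead to a rejecting sink.

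**Switches.** A *switch* is a set of $\sigma$ states with a left and a right entry, and a left and a right exit. From each entry exactly two strings lead to an exit, one to each exit, and all these strings have the same length $F$. Let $f$ be the string from the left entry to the right exit, and $g$ the string from the right entry to the left exit. We use two families. In each, a switch is determined by $(f,g)$.

- *Small switches* have $\sigma=F=1$. The single state is both entries, and $f\ne g$ are letters. There are $p(p-1)$ of them.

- *Large switches* have $F=32$ and $\sigma=48$. Take $f=f_0\cdots f_{31}$ and $g=g_0\cdots g_{31}$ which, for some $i\in[1,16]$, agree at positions $i,\dots,i+14$ and differ at positions $i-1$ and $i+15$. Two such indices would be at least 16 apart, so $i$ is unique. There are thus $16(p-1)^2p^{47}$ pairs. Take two paths with states $0,\dots,31$ that read $f$ and $g$, and identify their states numbered $j$ for each $j\in[i,i+15]$. The result is deterministic and has 48 states.

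Let $G$ be the size of a family, and let $\varepsilon\in\{1,2\}$ be the number of entry states of its switches. Since $4(p-1)^2p^{47}\ge2p^{48}$, one of the two families satisfies

$$G/2^{\varepsilon}\ge\nu^{\sigma}. \tag{5}$$

**Corridors and locks.** A *corridor* $C$ is a row of $h\ge1$ switches from one family. Each right exit leads to the left entry of the next switch, and each left exit to the right entry of the preceding switch. The left entry of the first switch is the initial state. Its left exit leads to a new state, the only accepting one.

A *key* is a string $y=y_0\cdots y_{\ell-1}$ with $\ell\ge1$. Its *lock* is a path with states $0,\dots,\ell-1$ that reads $y$. The right exit of the last switch leads to state $0$, and the last letter of the key leads to the right entry of that switch.

The resulting DFA $A(C,y)$ has $\sigma h+\ell+2$ states. A string *opens* it if it is accepted by a run through the lock. Let $A(C)$ be obtained by replacing the lock with the sink. Then $A(C)$ and $A(C,y)$ differ exactly on the strings that open $A(C,y)$.

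**Lemma 4.** *For a fixed family and fixed $h$ and $\ell$, a string opens at most $2^{\varepsilon h}$ of the automata $A(C,y)$.*

**Proof**

Suppose that $w$ opens $A(C,y)$. For each of the $\varepsilon h$ entry states, record the exit taken after the first visit to it, choosing arbitrarily if it is never visited. We recover $C$ and $y$ from $w$ and these bits by following the run.

At an entry, the next $F$ letters lead to an exit. On the first visit, the recorded bit says which. On a later visit, the exit is the same as the first time if and only if the $F$ letters are the same. At the lock, the next $\ell$ letters are the key. We thus know which factor of $w$ is read on every crossing of every switch, and from which entry to which exit.

The run reaches the lock and returns, so it crosses each switch from left to right and from right to left. This reveals every pair $(f,g)$. ∎

**Looped locks.** Let $\ell\ge6$ and $\kappa=\lfloor\ell/6\rfloor$. Choose integers $j\in[1,\kappa]$ and $\pi\in[4\kappa,5\kappa-1]$, put $i=j+\pi-1$, and choose a letter $c\notin\{y_{j-1},y_i\}$. A *variant* of $A(C,y)$ is obtained by letting $c$ lead from lock state $i$ to lock state $j$. It accepts strictly more strings than $A(C,y)$.

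**Lemma 5.** *Fix $C$ and a set $Y\subseteq\Sigma^\ell$ with $|Y|\ge\frac78p^\ell$. Suppose that a set $X$ of strings distinguishes $A(C,y)$ from each of its variants, for every $y\in Y$. Then $|X|\ge\kappa^2p^\ell/8$.*

**Proof**

Call a key *bad* if, for some $D\in[1,\kappa-1]$, we have $y_t=y_{t+D}$ for all $t\in[\kappa,3\kappa)$. The proportion of bad keys is at most $(\kappa-1)p^{-2\kappa}\le1/8$. Discard the bad keys and the keys outside $Y$, at most $p^\ell/4$ in all.

For each $(j,\pi)$ there were $(p-1)^2p^{\ell-1}$ admissible pairs $(y,c)$, and each key occurs in at most $p-1$ of them. So at least $p^\ell/4$ pairs remain, giving at least $\kappa^2p^\ell/4$ variants in total. It suffices to show that one string distinguishes at most two of these from their respective automata $A(C,y)$.

A *pass* is a string read from lock state $0$ until the run returns to the corridor. It is *looped* if it uses the added transition. A looped pass $v=v_0v_1\cdots$ satisfies

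$$v_t=y_t\ \ (t<i),\qquad v_{t+\pi}=v_t\ \ (j\le t<i),\qquad v_{j-1+\pi}=c\ne v_{j-1}. \tag{6}$$

We claim that a string $v$ begins with a looped pass of at most one remaining variant. Suppose that it does so for $(y,j,\pi,c)$ and $(y',j',\pi',c')$, where $\pi\le\pi'$.

- If $D=\pi'-\pi>0$, let $t\in[\kappa,3\kappa)$. Both $t$ and $t+D$ lie in $[\kappa,4\kappa)$, where (6) applies to both variants. So $y_t=v_t=v_{t+\pi'}=v_{t+D}=y_{t+D}$, and $y$ is bad. Hence $\pi=\pi'$.
- If $j<j'$, then (6) gives $v_{j'-1+\pi}=v_{j'-1}$ for the first variant and the opposite for the second. By symmetry, $j=j'$.
- Now $c=c'$, and the keys agree before position $i$. Both runs repeat the loop as long as the letter read at state $i$ is $c$, and then read the rest of the key. So $y=y'$.

This proves the claim.

Let $w$ distinguish a remaining variant from its $A(C,y)$. Then the variant accepts $w$ by a run containing a looped pass. The position of the first arrival at the lock depends only on $C$ and $w$. By the claim, the first pass is looped for at most one variant.

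For all the other variants distinguished by $w$, the first pass is the key, so they have the same key $y$. Their runs agree with that of $A(C,y)$ up to the first arrival at the lock which is not followed by $y$. A looped pass starts there, so the claim allows at most one such variant. ∎

**Theorem 4.** *Let $m\ge n-2$ and $d=2n-m\ge11$. Some sample of all strings of length at most $m$ has at least*

$$\tfrac18\left\lfloor\tfrac{d-5}{6}\right\rfloor^2p^{\,d-5}=\Omega(d^2p^d)$$

*critical strings. The same bound holds for every single batch which, after that sample, identifies every consistent target in $\mathcal R_n$. Consequently, reading an initial segment of the presentation and then one batch costs $\Theta(np^n)$ labels in the worst case.*

**Proof**

Take a corridor $C$ of $h=m-n+3$ small switches, and keys of length $\ell=d-5$. Each $A(C,y)$ and each variant has $h+\ell+2=n$ states. An accepting run through the lock has length at least $2h+\ell=m+1$. So all these automata agree with $A(C)$ up to length $m$.

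Both the set of critical strings and any identifying batch distinguish every two inequivalent automata among them. Lemma 5 with $Y=\Sigma^\ell$ gives the bound.

For the last assertion, let $n$ be large, take $m=n+\lceil\log_pn\rceil$, and present $A(C)$. A learner that reads all strings of length $m$ uses at least $np^n$ labels. A learner that stops earlier needs a batch of size $\Omega(d^2p^d)=\Omega(np^n)$. The two-batch learner of Theorem 3 matches this bound. ∎

**Theorem 5.** *$Q_1(n)=\Omega(\nu^n)$ and $Q_2(n)=\Omega(n^\gamma p^n)$.*

**Proof**

Let $n$ be large, and use a family of switches satisfying (5).

*One batch.* Take $h=\lfloor(n-3)/\sigma\rfloor$ and $\ell=n-2-\sigma h$. The batch must open every $A(C,y)$, since otherwise that automaton and $A(C)$ give the same answers. By Lemma 4 and (5), its size is at least $G^h/2^{\varepsilon h}\ge\nu^{\sigma h}\ge\nu^{n-50}$.

*Two batches.* Take the least $h$ with $\nu^{\sigma h}\ge n^2$, and put $\ell=n-2-\sigma h$. Then

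$$\ell=n-O(\log n),\qquad p^\ell=\Theta\big(n^{-2/\log_p\nu}\,p^n\big).$$

So it suffices to prove that a learner using at most $Q$ labels on every target has $Q=\Omega(n^2p^\ell)$. We may assume $Q\le n^2p^\ell/8$.

By Lemma 4, the first batch $X_1$ opens at most $2^{\varepsilon h}Q$ automata. Averaging over the $G^h$ corridors, we find a corridor $C$ for which it opens at most $Q\nu^{-\sigma h}\le p^\ell/8$. Let $Y$ be the set of keys $y$ for which $A(C,y)$ is not opened.

Every target $A(C,y)$ with $y\in Y$ answers $X_1$ as $A(C)$ does. All these targets therefore receive the same second batch $X_2$. The set $X_1\cup X_2$ must distinguish each of them from each of its variants, since otherwise the learner would behave identically on two different languages of $\mathcal R_n$. Lemma 5 now gives

$$Q\ge|X_1\cup X_2|\ge\lfloor\ell/6\rfloor^2p^\ell/8=\Omega(n^2p^\ell).\qquad ∎$$
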